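# Transformers Cluster at the Minimax Rate without Initialization or Exponential Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

He et al. (2025a) showed that a pretrained softmax Transformer clusters a sub-Gaussian mixture with the minimax error $\exp(-(1+o(1))\Delta^2/8\sigma^2)$. Their network receives the output of spectral clustering as input. Their bound reaches this rate only when the number of labeled pretraining instances is exponential in both the dimension $d$ and $\Delta^2/\sigma^2$. We remove both requirements and weaken the separation condition. For $k$ clusters, a single-head Transformer of logarithmic depth and width $O(d+k)$ attains the rate from the raw data. After $\tilde O((d+k)^2/\delta)$ pretraining instances, every empirical risk minimizer attains it on a new instance with probability $1-\delta-o(1)$. For $k\le d$, this sample size is tight up to logarithms for the worst minimizer. The guarantee also holds for pretraining without labels, unless the norms of the centers are exponentially large.

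## 1 Introduction

A Transformer pretrained on many instances of a statistical problem can solve a new instance in one forward pass. Clustering is a good test of this ability because the optimal error is known. For centers at distance at least $\Delta$ and noise level $\sigma$, it is $\exp(-(1+o(1))\Delta^2/8\sigma^2)$.

He et al. (2025a) approximate Lloyd's algorithm by a softmax Transformer. Their Theorem 3.3 then bounds the loss of the empirical risk minimizer (ERM), trained on $n$ instances of $N$ points, by

$$
\exp\Big(-(1+o(1))\frac{\Delta^2}{8\sigma^2}\Big)+\tilde O\big(\sqrt k\,C^dn^{-1/4}\big)+N^{-3/2}
$$

with high probability. This leaves three questions.

1. Can the network find the clusters itself? Their input already contains a consistent clustering, and they pose its removal as an open problem.
2. Does an exponentially small error require exponentially many pretraining instances?
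3. Must those instances be labeled?

**Contributions.** We answer all three.

1. We construct a Transformer that attains the minimax exponent with no initialization, positional encoding or un-normalized attention (Theorem 3.1).
2. We prove that every ERM attains this exponent with no additive error term. The number of instances affects only the failure probability (Theorem 3.3(a)), and we give a nearly matching lower bound (Theorem 3.4).
3. We extend the guarantee to pretraining on the $k$-means objective, which uses no labels (Theorem 3.3(b)).

In the table, $\alpha N$ lower bounds the cluster sizes, $R$ bounds the norms of the centers, and $\delta$ is the failure probability.

| | He et al. (2025a) | This paper |
|---|---|---|
| Input | data, spectral initialization, positions | data, one blank token |
| Condition on $\alpha\Delta^2/\sigma^2$ | $\gg k(1+kd/N)$ | $\gg 1+d/N$ |
| Other conditions | $\alpha^2N\gg k\log N$, $k<d\ll N$ | $\alpha^2N\gg1$ |
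| Heads | $n^{1/2}$ | $1$ |
| Depth | $k\log n$ | $\log(ndR/\sigma)$ |
| Width | $kd$ | $d+k$ |
| Instances for the minimax rate | $C^de^{\Delta^2/2\sigma^2}$ | $\tilde O((d+k)^2/\delta)$ |
| Labels | required | not needed if $\log(R/\Delta)\ll\Delta^2/\sigma^2$ |

### 1.1 Related Works

**Transformers that run clustering algorithms.** Chen et al. (2025) approximate EM steps with a constant number of heads and polynomial dependence on $d$. Clarkson et al. (2025) and Park et al. (2026) execute Lloyd's algorithm exactly, from supplied centers, in the zero-temperature limit. Both also train on a smoothed $k$-means objective, and Park et al. bound the generalization gap of that objective. We take the idea of such training from them, and bound the error of the learned labels. He et al. (2025b) implement the power method with ReLU attention and obtain a polynomial error rate for two clusters. We know of no earlier result in which a Transformer attains the minimax exponent without initialization, or from polynomially many instances.

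**Optimal rates for clustering.** Lu and Zhou (2016) identify the minimax exponent and attain it with spectrally initialized Lloyd iterations. Löffler et al. (2021) and Zhang and Zhou (2024) attain it with spectral clustering. Lemma A.4 below adapts the leave-one-out method of Zhang and Zhou. Giraud and Verzelen (2018) obtain exponential rates for relaxed $k$-means under a separation condition no stronger than ours, without the sharp constant. Stability of near-optimal $k$-means solutions was studied by Meilă (2006).

**Tools from the theory of networks.** We use the linearization of softmax (Giannou et al., 2023), Newton-type matrix iterations in attention (Giannou et al., 2024), and counting against a special token (Weiss et al., 2021). We also use the ReLU squaring network (Yarotsky, 2017) and covering bounds for Transformers (Bai et al., 2023). Our density filter is in the spirit of DBSCAN (Ester et al., 1996). We treat attention as parallel computation, as do Sanford et al. (2024).

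**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_F$ for the Frobenius norm, $x_+=\max(x,0)$, and $e_a$ for a coordinate vector. The constants $c,C>0$ are universal and may change between occurrences. The notation $\tilde O$ hides logarithmic factors.

**Organizations.** Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Connecting Transformers with Spectral Denoising

### 2.1 The Transformer Architecture

We use the layers of He et al. (2025a), with one head.

**Definition 2.1 (Layers).** For $D\times D$ matrices $V,Q,K,W_1,W_2$, and with softmax applied to columns, let

$$
Attn(H)=H+VH\,\mathrm{SoftMax}\big((QH)^\top KH\big),\qquad FC(H)=H+W_2(W_1H)_+ .
$$

**Definition 2.2 (Transformer).** Given $X\in\mathbb R^{d\times N}$, form

$$
H=\begin{bmatrix}X&0\\ \mathbf 1^\top&0\\ 0&1\\ 0&0\end{bmatrix}\in\mathbb R^{D\times(N+1)} .
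$$

The last column is the *blank token*. The output $TF_\theta(X)\in\mathbb R^{k\times N}$ is obtained by applying $L$ blocks $FC\circ Attn$, multiplying on the left by $W_0\in\mathbb R^{k\times D}$, and dropping the blank token. The class $\Theta(L,D,B)$ consists of the parameters whose matrices all have norm at most $B$.

### 2.2 The Learning Problem and the Algorithm

Let $k\ge2$. An instance consists of labels $z\in[k]^N$ and points $X_i=\mu_{z_i}+\omega_i$. The class $\Theta_{GM}$ contains the models that satisfy the following conditions.

- The centers satisfy $\|\mu_a-\mu_b\|\ge\Delta$ for $a\neq b$, and $\|\mu_a\|\le R$.
- Every cluster has at least $\alpha N$ points.
- The $\omega_i$ are independent, and $\mathbb Ee^{\langle u,\omega_i\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

The radius $R$ is arbitrary. The approximation and generalization bounds of He et al. also depend on the norms of the centers.

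For an output $O$ with columns $O_i$, let $\hat z_i$ index a largest entry of $O_i$. Minimizing over permutations $\pi$ of $[k]$, define

$$
\mathrm{Err}(O,z)=\min_\pi\frac1N\sum_i\mathbb 1\{\hat z_i\ne\pi(z_i)\},\qquad
\mathcal L(O,z)=\min_\pi\frac1N\sum_i\|O_i-e_{\pi(z_i)}\|_1 .
$$

The first is the misclustering rate and the second is the loss of He et al.

**Lemma 2.3 (Lower Bound; Lu and Zhou, 2016, Theorem 3.3).** Consider $\mathcal N(0,\sigma^2I)$ noise and no constraint on $R$. If $\Delta/(\sigma\log(k/\alpha))\to\infty$, the minimax expected misclustering rate is at least $\exp(-(1+o(1))\Delta^2/8\sigma^2)$.

Our results are stated in terms of

$$
\varepsilon=\Big(\frac{\sigma^2(1+d/N)}{\alpha\Delta^2}+\frac1{\alpha^2N}\Big)^{1/4},\qquad
\rho=\exp\Big(-(1-C\varepsilon)\frac{\Delta^2}{8\sigma^2}\Big),\qquad
\Lambda=dN(R+\sigma^{-1}).
$$

The constant in $\rho$ may grow from one statement to the next. **Throughout, we assume $\varepsilon\le c$ for a small universal constant $c$.** The hypotheses of He et al. imply $\varepsilon\to0$. In that limit, $\rho$ has the exponent of Lemma 2.3.

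Our network runs the following procedure in place of Lloyd's algorithm.

> **Algorithm 1 (Denoise and link).**
> 1. Suppress the small singular values of $X$ with a polynomial filter.
> 2. Keep the denoised points of high local density. They form $k$ tight groups.
> 3. Tag each group by the largest value of a random linear function on it.
> 4. Convert the tags into the numbers $1,\dots,k$.
> 5. Give each point the number of its nearest kept point.

### 2.3 Pretraining with and without Labels

Fix any distribution over $\Theta_{GM}$. From it, draw $n\ge2$ training instances $(X^{(j)},z^{(j)})$ and a test instance $(X,z)$, independently. For a sufficiently large universal integer $C_0$, set

$$
\Theta=\Theta\big(\lceil C_0\log(ndR/\sigma)\rceil,\ C_0(d+k),\ (n\Lambda)^{C_0}\big),\qquad \iota=\log(n\Lambda).
$$

Let $\overline{TF}_\theta$ be $TF_\theta$ followed by Euclidean projection of each column onto the probability simplex. This projection does not change which entries are largest. For $O$ with columns in the simplex, the $k$-means objective is

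$$
\mathcal U(O,X)=\min_{c_1,\dots,c_k}\frac1N\sum_{i,b}O_{bi}\|X_i-c_b\|^2 .
$$

We study arbitrary measurable choices of

$$
\hat\theta_{\rm sup}\in\arg\min_{\theta\in\Theta}\sum_{j=1}^n\mathcal L\big(TF_\theta(X^{(j)}),z^{(j)}\big),\qquad
\hat\theta_{\rm un}\in\arg\min_{\theta\in\Theta}\sum_{j=1}^n\mathcal U\big(\overline{TF}_\theta(X^{(j)}),X^{(j)}\big).
$$

## 3 Theoretical Results

Section 3.1 gives the construction, Section 3.2 treats pretraining, and Section 3.3 outlines the arguments.

### 3.1 The Approximation Bound

**Theorem 3.1.** For every $\gamma\in(0,1/2]$ there is a random parameter $\theta^*\in\Theta(L,D,B)$, independent of the data, with

$$
L\le C\log\frac{dR}{\sigma\gamma},\qquad D\le C(d+k),\qquad B\le(\Lambda/\gamma)^C,
$$

such that the following hold for every model in $\Theta_{GM}$.

1. Every output column has $\ell_1$ norm at most one.
2. There is a set $\mathcal I\subseteq[N]$, determined by the instance, with $\mathbb E|\mathcal I|\le N\rho$. Given the instance, with probability at least $1-\gamma$, some permutation $\pi$ satisfies
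$$TF_{\theta^*}(X)_i=e_{\pi(z_i)}\qquad\text{for all }i\notin\mathcal I.$$

In particular, $\mathbb E\,\mathcal L(TF_{\theta^*}(X),z)\le2\rho+2\gamma$.

**Remark 1.** Outside $\mathcal I$ the output is exact, although the softmax has finite temperature. The randomness in the weights only breaks ties. For any distribution over models, averaging gives deterministic weights with the same bound on the expected loss.

### 3.2 The Generalization Bounds

Below, $\mathrm{Err}$ and $\mathcal L$ refer to the trained network on the test instance. Probabilities cover both training and testing.

**Proposition 3.2 (Generalization Bounds).** Take either $TF_\theta$ or $\overline{TF}_\theta$ as the output, and let $\hat\theta\in\Theta$ be any estimator. Suppose that, with probability at least $1-1/n$, its average training loss $\mathcal L$ is at most a nonnegative random variable of mean at most $\bar\rho$. Then, for all $t\in(0,1]$,

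$$
\mathbb E\min\Big\{\frac{\mathrm{Err}}t,1\Big\}\le\frac{4\bar\rho}t+\frac{C(d+k)^2\iota^4}n,\qquad
\mathbb P(\mathcal L>t)\le\frac{4\bar\rho}t+\frac{C(d+k)^2\big(\iota^4+\iota\log\frac1t\big)}n .
$$

Our main result follows by combining this with the construction.

**Theorem 3.3 (The Matching Upper Bound).**

(a) Every $\hat\theta_{\rm sup}$ satisfies

$$
\mathbb P(\mathrm{Err}>\rho)\le e^{-\Delta/\sigma}+\frac{C(d+k)^2\iota^4}n,\qquad
\mathbb E\,\mathrm{Err}\le\rho+\frac{C(d+k)^2\iota^4}n. \tag{1}
$$

The first bound also holds for $\mathcal L$, with $\iota^4$ replaced by $\iota^4+\iota\Delta^2/\sigma^2$.

(b) Every $\hat\theta_{\rm un}$ satisfies (1) with $\rho$ replaced by $(R/\Delta)^2\rho$.

**Remark 2.** Let $\varepsilon\to0$ and $n\gg(d+k)^2\iota^4$. Then $\hat\theta_{\rm sup}$ has misclustering rate at most $\exp(-(1-o(1))\Delta^2/8\sigma^2)$ with probability tending to one. So does $\hat\theta_{\rm un}$ when $\log(R/\Delta)=o(\Delta^2/\sigma^2)$. Some condition on $d/N$ is needed: already for two Gaussian clusters, the optimal exponent deteriorates when $\Delta^2\lesssim\sigma^2d/N$ (Ndaoud, 2022).

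**Theorem 3.4 (A Lower Bound for Pretraining).** Let $d\ge3$ and $R\ge2k\Delta$, and suppose that $\Theta_{GM}$ is nonempty. There are a distribution over $\Theta_{GM}$ and an estimator that minimizes both empirical objectives such that

$$
\mathbb P(\mathrm{Err}\ge1/3)\ge c\min\{1,d^2/n\}.
$$

**Remark 3.** For $k\le d$, the terms involving $n$ in (1) are therefore tight up to logarithms. The worst ERM needs exponentially many instances to reach the minimax rate in expectation, while polynomially many suffice with high probability. The lower bound concerns ERM only, since $\theta^*$ needs no training.

### 3.3 The Proof Ideas

**The Denoising Step.** A dominant blank token makes the softmax denominator nearly constant, so attention can multiply matrices. Newton–Schulz iterations then implement a singular value filter. After filtering, the noise of each point is essentially its projection onto an independent subspace of dimension at most $k$. It exceeds nearly half the separation with probability at most $\rho$.

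**The Labeling Step.** Extracting the clusters one at a time would cost $k$ layers. Instead, all groups determine their tags in parallel, one bit at a time. They then number themselves by merging along a binary tree. Each message is a small integer, which an FC layer rounds exactly.

**The Pretraining Step.** We apply a covering argument to the loss truncated at the target error. The target then enters through at most a logarithm. Without labels, we also show that the excess $k$-means cost controls $\mathcal L$ up to a remainder with the minimax exponent.

## 4 Discussions

**Limitations.** Like He et al., we analyze global minimizers and do not analyze gradient descent. Our architecture has no layer normalization. We do not claim that the factor $1/\alpha$ in the separation condition, the depth, or the powers of logarithms are optimal. We report no simulations.

**Future Works.** It remains open whether polynomial-size networks of smaller depth attain the same rate, and whether the factor $(R/\Delta)^2$ in Theorem 3.3(b) can be removed.

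## Impact Statement

This work is mathematical, and we foresee no direct societal consequences.

## A Theoretical Background

Except in B.2 and B.4, we rescale so that $\Delta=1$. One FC layer does this, with weights $O(1+1/\Delta)=O(\Lambda)$. Then $R\ge1/2$, $\alpha\le1/k\le1/2$, and

$$
\sigma^2\le\varepsilon^4\alpha,\qquad\sigma\sqrt k\le\varepsilon^2,\qquad\alpha^2N\ge\varepsilon^{-4}. \tag{2}
$$

Thus $R$, $k$, $1/\alpha$ and $1/\varepsilon$ are bounded by fixed powers of the scale-free ratio $R/\sigma\le\Lambda^2$. Also $\varepsilon/\sigma^2\ge\max\{1/\sigma,1/(\varepsilon^3\alpha)\}$. Hence constants and fixed powers of $k$, $1/\alpha$, $1/\varepsilon$ and $e^{1/\sigma}$ can be absorbed into $\rho$.

### A.1 Concentration

Write $X=M+\Omega$, where $M$ has columns $\mu_{z_i}$. For $S\subseteq[N]$, let $\Omega_S$ be $\Omega$ with the columns outside $S$ set to zero. Put

$$
\lambda=\varepsilon\sqrt{\alpha N},\qquad w=5\varepsilon\lambda,\qquad\mathcal E=\{\|\Omega\|\le w\}.
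$$

Note that $w^2=25(\sigma^2(N+d)+1/\alpha)$. For unit vectors $u,v$, the variable $u^\top\Omega v$ is $\sigma$-sub-Gaussian. Taking $1/4$-nets of both spheres gives, for $x\ge w$,

$$
\mathbb P(\|\Omega\|>x)\le9^{N+d}e^{-x^2/8\sigma^2}\le e^{-x^2/30\sigma^2}.
$$

Consequently,

$$
\mathbb P(\mathcal E^c)\le e^{-1/\sigma^2},\qquad\mathbb E\|X\|^4\le CR^4N^2. \tag{3}
$$

We also use Theorem 2.1 of Hsu et al. (2012), applied to the stacked vector $(\omega_i)_{i\in S}$. If $P$ is an orthogonal projector of rank at most $\ell$, independent of $\Omega_S$, then for all $t>0$,

$$
\mathbb P\big(\|P\Omega_S\|_F>\sigma\sqrt{\ell|S|}+t\big)\le e^{-t^2/2\sigma^2}. \tag{4}
$$

### A.2 Operations of the Network

Either sublayer can be made the identity, so we may apply them in any order. We never alter the original data rows or the two indicator rows. We call all rows other than the indicators *work rows*.

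Since $x=x_+-(-x)_+$, FC layers can copy, clear and linearly combine rows. Using the data indicator as a bias, they compute clipping, ramps and Boolean operations exactly. For a bit $f$ and $|x|\le K_0$,

$$
(x-K_0f)_+-(-x-K_0f)_+=(1-f)x .
$$

Multiplication by a bit is therefore exact too. Taking $f$ to be the blank indicator, we reset the blank token's work rows to zero after each attention layer.

A head can then give data token $j$, for query $i$, any score that is affine in the work rows of each of the two tokens. It can give the blank token any score affine in the work rows of $i$. Values can be affine on data tokens and any constant on the blank token. That constant is zero unless stated otherwise.

By Yarotsky (2017, Proposition 2 and its proof), a ReLU network of constant width and depth $O(m)$ computes the piecewise linear interpolant $f_m$ of $x^2$ at the multiples of $2^{-m}$. It satisfies

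$$
0\le f_m(x)-x^2\le4^{-m-1}\qquad(0\le x\le1). \tag{5}
$$

**Lemma A.1 (Matrix Products).** Let $A,A',A''\in\mathbb R^{d\times N}$ lie in work rows and have norm at most 2. For $\delta\in(0,1)$, a constant number of layers with weights polynomial in $N/\delta$ computes $AA'^\top A''$ to Frobenius error $\delta$.

*Proof.* Let $s_{ij}=\langle A'_j,A''_i\rangle\in[-4,4]$ and $0<\beta\le1/4$. Use scores $\beta s_{ij}$, blank score $\log\beta^{-2}$, and values $\beta^{-3}A_j$. The head returns

$$
\frac{\beta^{-1}\sum_jA_je^{\beta s_{ij}}}{1+\beta^2\sum_je^{\beta s_{ij}}}=\beta^{-1}\sum_jA_j+\sum_jA_js_{ij}+O(\beta N^2).
$$

In the next layer, subtract the same head with $s_{ij}$ replaced by zero. Take $\beta=c\delta N^{-5/2}$. ∎

**Lemma A.2 (Exact Lookup).** Suppose that all values lie in $\{0,\dots,k\}$. For a given query, let $v$ be the value of a top-scoring token. Suppose that every token with another value scores at least $\delta$ less. Then one block returns exactly $v$.

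*Proof.* Multiply the scores by $\delta^{-1}\log(4kN)$. The head then returns a number within $1/4$ of $v$. A staircase of $k$ ramps rounds it. ∎

### A.3 The Spectral Filter

Let $p(y)=(3y-y^3)/2$ and $q(y)=(5y^3-3y^5)/2$. Both are increasing maps of $[0,1]$ onto itself.

**Lemma A.3.** Let $s_0=4\lambda(3/2)^\tau$, and let $\varphi(x)=q^{\circ\tau'}(p^{\circ\tau}(x/s_0))$ on $[0,s_0]$. Then $\varphi(x)\le(5/8)^{\tau'}$ for $x\le2\lambda$, and $x(1-\varphi(x)^2)\le24\lambda$ for all $x$.

*Proof.* Put $u=p^{\circ\tau}(x/s_0)$. Since $p(y)\le3y/2$, we have $u\le x/4\lambda$. The first claim follows from $q(y)\le5y/8$ on $[0,1/2]$.

The second claim is trivial for $x\le24\lambda$. For larger $x$, use

$$
\frac{p(y)}{1-p(y)}=\frac y{1-y}\cdot\frac{3-y^2}{2-y-y^2}\ge\frac32\cdot\frac y{1-y}.
$$

This gives $u/(1-u)\ge x/4\lambda$, so $1-u\le4\lambda/x$ and $u\ge6/7$. On $[6/7,1]$ we have $q(y)-y=y(1-y^2)(3y^2-2)/2\ge0$. Hence $\varphi(x)\ge u$, and $x(1-\varphi(x)^2)\le8\lambda$. ∎

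**Lemma A.4.** Let $P$ project onto the left singular vectors of $X$ with singular value above $2\lambda$. For each $S\subseteq[N]$ there is a projector $P_S$ of rank at most $k$, independent of $\Omega_S$, such that on $\mathcal E$,

$$
(1-10\varepsilon)\|P\Omega_S\|_F\le\|P_S\Omega_S\|_F+50\varepsilon^3\sqrt{|S|}.
$$

*Proof.* Let $X'=X-\Omega_S$. Let $P_S$ project onto the left singular vectors of $X'$ with singular value above $\lambda$. If there are more than $k$ of them, set $P_S=0$. This exception does not occur on $\mathcal E$, because $M$ has rank at most $k$ and $\|X'-M\|\le w<\lambda$.

Work on $\mathcal E$. A singular triple $(u,v,s)$ of $X$ satisfies

$$
(s^2I-X'X'^\top)u=s\,\Omega_Sv+X'\Omega_S^\top u .
$$

For $s>2\lambda$, apply $I-P_S$ and use $\|(I-P_S)X'\|\le\lambda<s/2$. This yields

$$
\tfrac34s^2\|(I-P_S)u\|\le s\|\Omega_Sv\|+\tfrac s2\|\Omega_S^\top u\| .
$$

Collect the triples with $s>2\lambda$ into $U,V,\Sigma$, and put $x=\|U^\top\Omega_S\|_F=\|P\Omega_S\|_F$. Then

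$$
\|(I-P_S)U\|_F\le(\|\Omega_SV\|_F+x)/\lambda .
$$

We have $V^\top=\Sigma^{-1}U^\top M+\Sigma^{-1}U^\top\Omega$. The first term has norm at most $1+w/2\lambda\le2$. Each of its columns is repeated at least $\alpha N$ times, so each has norm at most $2/\sqrt{\alpha N}$. Only the rows of $V$ indexed by $S$ contribute to $\Omega_SV$, and therefore

$$
\|\Omega_SV\|_F\le w\Big(2\sqrt{\frac{|S|}{\alpha N}}+\frac x{2\lambda}\Big)\le10\varepsilon^2\sqrt{|S|}+x .
$$

Finally,

$$
x\le\|P_S\Omega_S\|_F+w\|(I-P_S)U\|_F\le\|P_S\Omega_S\|_F+5\varepsilon\big(2x+10\varepsilon^2\sqrt{|S|}\big).\qquad∎
$$

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

**Step 1: Denoising.** Choose the least integers $\tau,\tau'$ with $s_0\ge2R\sqrt N$ and $(5/8)^{\tau'}\le\varepsilon/\sqrt d$. Then $\tau+\tau'\le C\log(dR/\sigma)$. On $\mathcal E$ we have $\|X\|\le R\sqrt N+w\le s_0$.

Start from $G=X/s_0$. Apply the first of the following maps $\tau$ times, and then the second $\tau'$ times:

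$$
G\mapsto\tfrac12(3G-GG^\top G),\qquad G\mapsto\tfrac12\big(5GG^\top G-3GG^\top(GG^\top G)\big).
$$

This applies $\varphi$ to the singular values of $X$. With $F=GG^\top$, finish by computing $FX=s_0GG^\top(X/s_0)$.

Implement each product by Lemma A.1. On $\mathcal E$, all exact factors have norm at most 1, and the triple product is $C$-Lipschitz on matrices of norm at most 2. The final error in spectral norm is thus at most $C^{\tau+\tau'}s_0\delta$. Choose $\delta$ to make this at most $\varepsilon$. This choice also keeps all computed factors within norm 2, and $1/\delta\le\Lambda^C$.

Clip the computed columns to $[-R,R]^d$, which cannot increase their distance to a center. Call the results $y_i$, and put $\eta_i=\|y_i-\mu_{z_i}\|$.

On $\mathcal E$, Lemma A.3 gives $\|(I-F)M\|\le24\lambda+w\le25\lambda$. Each center is repeated at least $\alpha N$ times, so $\|(I-F)\mu_a\|\le25\varepsilon$. The lemma also gives $\|F(I-P)\|\le\varepsilon/\sqrt d$. Hence

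$$
\eta_i\le\|P\omega_i\|+\varepsilon\|\omega_i\|/\sqrt d+26\varepsilon. \tag{6}
$$

Take the Euclidean norm of (6) over $i\in S$. Apply Lemma A.4, and then (4) to both $P_S$ and $I_d$, with deviation $t\sqrt{|S|}$. Using (2), we obtain, for every fixed nonempty $S$ and $t\in(0,1]$,

$$
\mathbb P\big(\mathcal E,\ \min_{i\in S}\eta_i>t+40\varepsilon\big)\le2e^{-|S|t^2/2\sigma^2}. \tag{7}
$$

Set $r=42\varepsilon$, which we may assume is at most $1/100$. Call $i$ a *core* point if $\eta_i\le r$. Let $\mathcal E_1$ be the event that $\mathcal E$ holds and fewer than $\varepsilon\alpha^2N$ points are not core. With $m=\lceil\varepsilon\alpha^2N\rceil$, a union bound in (7) gives

$$
\mathbb P(\mathcal E\setminus\mathcal E_1)\le2\exp\Big(m\log\frac e{\varepsilon\alpha^2}-\frac{2m\varepsilon^2}{\sigma^2}\Big)\le2e^{-m\varepsilon^2/\sigma^2}\le2e^{-1/\sigma^2}.
$$

The last two inequalities use $\varepsilon^2/\sigma^2\ge1/(\varepsilon^2\alpha)$ and $m\ge\varepsilon^{-3}$.

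Define $\mathcal I=\{i:\eta_i>1/2-4r\}$ on $\mathcal E_1$, and $\mathcal I=[N]$ otherwise. By (7) for singletons,

$$
\mathbb E|\mathcal I|/N\le3e^{-1/\sigma^2}+2e^{-(1/2-208\varepsilon)^2/2\sigma^2}\le\rho .
$$

From now on, fix an instance in $\mathcal E_1$. The remaining probabilities concern only the weights.

**Step 2: Keeping the dense points.** Apply (5) to the absolute coordinates of $y_i/R$. In depth $O(\log(dR/\varepsilon))$, this gives $h_i$ with $0\le h_i-\|y_i\|^2\le r^2/2$. The quantity $\Phi_{ij}=h_i+h_j-2\langle y_i,y_j\rangle$ can be used in scores, and

$$
\|y_i-y_j\|^2\le\Phi_{ij}\le\|y_i-y_j\|^2+r^2 .
$$

Use scores $-\Phi_{ij}\log(1/\alpha)/(5r^2)$ and blank score $\log(\alpha^2N)$. Give value 1 to the blank token and 0 to the others. The head returns $1/(1+Z_i)$, where

$$
Z_i=\frac1{\alpha^2N}\sum_j\alpha^{\Phi_{ij}/(5r^2)} .
$$

If $i$ is core, at least $(1-\varepsilon)\alpha N$ points have $\Phi_{ij}\le5r^2$, so $Z_i\ge0.9$. If $y_i$ is farther than $5r$ from every center, each core point contributes at most $\alpha^{16/5}\le\alpha^2/2$ to the sum. In that case $Z_i\le1/2+\varepsilon\le0.6$.

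Draw $\xi$ uniformly from $[0.55,0.6]$, and put $s_i=\mathbb 1\{1/(1+Z_i)<\xi\}$. Let $\kappa=\gamma/(100N)$. Except with probability $40N\kappa$, no output of the head lies within $\kappa$ of $\xi$. A ramp of slope $1/\kappa$ then computes every $s_i$ exactly.

Call $i$ *dense* if $s_i=1$. All core points are dense, and each dense point lies within $5r$ of a center. The dense points thus form $k$ nonempty groups $\mathcal G_a$, one around each $\mu_a$. They satisfy

$$
\Phi_{ij}\le101r^2\le\tfrac14\ \text{ within a group},\qquad\Phi_{ij}\ge(1-10r)^2\ge\tfrac34\ \text{ between groups}. \tag{8}
$$

**Step 3: Tagging the groups.** Draw $g\sim\mathcal N(0,I_d)$ and a uniform $\xi'\in[0,1]$, independently of each other and of $\xi$. Put $\delta'=\gamma/(8k^2)$. Let $J$ be the least integer with $2^{J-1}\ge dR\sqrt{8/\gamma}/\delta'+2$, and set

$$
t_i=\langle g,y_i\rangle/\delta'+2^{J-1}+\xi' .
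$$

The *tag* of $\mathcal G_a$ is $\max_{j\in\mathcal G_a}\lfloor t_j\rfloor$. We discard three events.

- The event $\|g\|^2>8d/\gamma$ has probability at most $\gamma/8$. On it we use $g=0$ in the weights, so that they stay bounded. Off it, every $t_i$ lies in $(0,2^J)$.
- Some $t_i$ lies within $\kappa$ of an integer with probability at most $2N\kappa$.
- Two tags coincide with probability at most $\gamma/8$.

To prove the last bound, consider $f(g)=\max_{j\in\mathcal G_a}\langle g,y_j\rangle-\max_{j\in\mathcal G_b}\langle g,y_j\rangle$. It increases at rate at least $1-10r\ge1/2$ in the direction of $\mu_a-\mu_b$. Equal tags force $|f(g)|<\delta'$. Given the orthogonal part of $g$, this confines a standard Gaussian to an interval of length $4\delta'$, which has probability at most $2\delta'$. Now sum over pairs.

Together with Step 2, the discarded probability is at most $42N\kappa+\gamma/4<\gamma$.

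To compute the tags, initialize an integer $T_i=0$ and a flag $A_i=s_i$. Process the $J$ bits of $\lfloor t_i\rfloor$, starting from the most significant. Each bit $b_i$ is extracted exactly by a ramp of slope $1/\kappa$, and its contribution is subtracted from $t_i$. In each round, use

$$
\text{score }-\Phi_{ij}-(1-A_jb_j),\qquad\text{blank score }\tfrac12-s_i,
$$

with value 1 on data tokens. By (8), Lemma A.2 applies with gap $1/4$. It returns a bit $\bar b_i$, which is 1 exactly when $i$ is dense and its group contains some $j$ with $A_jb_j=1$. Update

$$
T_i\leftarrow2T_i+\bar b_i,\qquad A_i\leftarrow A_i\wedge(b_i\vee\neg\bar b_i).
$$

By induction, a dense point holds the leading bits of its group's tag. The flagged points are the members whose own leading bits agree with them. After $J$ rounds, each dense point holds its group's tag, and every other point holds 0.

We carry $T_i^2$ along with $T_i$, here and in Step 4. Its updates need only multiplication by a bit, as in $(2T+b)^2=4T^2+b(4T+1)$.

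**Step 4: Numbering the groups.** Initialize $\nu_i=s_i$. We maintain the following invariant: if $m$ groups share a value of $T$, they carry the numbers $\nu=1,\dots,m$, one each. It holds initially because the tags are distinct.

For $\ell=J-1,\dots,0$, use

$$
\text{score }\nu_j-(k+1)(T_j-T_i+2^\ell)^2,\qquad\text{blank score }0,
$$

with values $\nu_j$. Lemma A.2 applies with gap 1. It returns the largest $\nu_j$ with $T_j=T_i-2^\ell$, or 0 if there is no such $j$. By the invariant, this is the number of groups holding the value $T_i-2^\ell$. Add it to $\nu_i$, and subtract $2^\ell$ from $T_i$ if $T_i\ge2^\ell$.

Before the round, all $T_i$ are below $2^{\ell+1}$. The round merges the classes with values $T$ and $T+2^\ell$, and numbers the second after the first. The invariant is therefore preserved. Points that are not dense keep $T_i=\nu_i=0$. At the end all $T_i$ vanish, so $\mathcal G_a$ carries the number $\pi(a)$ for some permutation $\pi$.

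**Step 5: Assigning the points.** Use scores $-\Phi_{ij}-(1-s_j)$, blank score $-1$, and values $\nu_j$. Let $i\notin\mathcal I$. A core point of its cluster scores at least

$$
-(1/2-3r)^2-r^2\ge-(1/2-r)^2+r .
$$

Every token outside $\mathcal G_{z_i}$ scores at most $-(1/2-r)^2$. Lemma A.2 with gap $r$ thus returns $x_i=\pi(z_i)$.

For every $i$, output the vector $\big((1-|x_i-b|)_+\big)_{b\in[k]}$. It equals $e_{\pi(z_i)}$ for $i\notin\mathcal I$. Its $\ell_1$ norm is at most 1 for every real $x_i$, and hence on every input.

**Size.** We have $J\le C\log(dR/(\sigma\gamma))$, and each round takes a constant number of layers. Scratch rows are cleared and reused, so $O(d+k)$ rows and hidden units suffice. All coefficients are at most $(\Lambda/\gamma)^C$. On the events considered, so are all intermediate values, which supplies the constant $K_0$ of A.2. ∎

### B.2 Proof of Proposition 3.2

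Let $L,D,B$ be the sizes that define $\Theta$, and write $O_\theta$ for the output. Let $\mathcal B$ be the set of instances with

$$
\max_i\|X_i\|\le R_1:=R+\sigma\big(\sqrt d+\sqrt{2\log(nN)}\big).
$$

By (4), $\mathbb P(\mathcal B^c)\le1/n$.

**A cover.** A block multiplies the largest column norm by at most $(1+B)(1+B^2)\le B^4$. On $\mathcal B$, all hidden columns therefore have norm at most $A=B^{4L}(R_1+1)$.

Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. Each sublayer is thus $(BA)^C$-Lipschitz, jointly in its matrices and in its input measured by the largest column norm. Projection onto the simplex is a Euclidean contraction. So changing each matrix by at most $h$ in norm changes each output column by at most $\sqrt k(BA)^{CL}h$ in $\ell_1$.

The volumetric bound now gives, for $s\in(0,1/4]$, a finite set $\mathcal C_s\subset\Theta$ with

$$
\log|\mathcal C_s|\le CLD^2\big(L^2\iota+\log(1/s)\big)\le C(d+k)^2\big(\iota^4+\iota\log(1/s)\big).
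$$

Every $\theta\in\Theta$ has a representative $\theta'\in\mathcal C_s$ whose output columns are within $s$ of its own in $\ell_1$, throughout $\mathcal B$.

**Truncation.** Define

$$
\mathcal L^s_\theta=\min_\pi\frac1N\sum_i\big(\|(O_\theta)_i-e_{\pi(z_i)}\|_1-s\big)_+ .
$$

On $\mathcal B$ we have $\mathcal L^{2s}_\theta\le\mathcal L^s_{\theta'}\le\mathcal L^0_\theta$. Fix $u>0$ and let $f_{\theta'}=\min\{\mathcal L^s_{\theta'}/u,1\}\mathbb 1_{\mathcal B}$. Write $\mathsf Pf$ and $\mathsf P_nf$ for the population and training means.

Since $e^{-x}\le1-x/2$ on $[0,1]$, each fixed $f_{\theta'}$ satisfies $\mathbb E\exp\big(n(\tfrac12\mathsf Pf_{\theta'}-\mathsf P_nf_{\theta'})\big)\le1$. Summing over the cover and using Jensen's inequality gives

$$
\mathbb E\max_{\theta'\in\mathcal C_s}\big(\tfrac12\mathsf Pf_{\theta'}-\mathsf P_nf_{\theta'}\big)\le\frac{\log|\mathcal C_s|}n .
$$

For the representative of $\hat\theta$, the hypothesis gives $\mathbb E\,\mathsf P_nf_{\theta'}\le\bar\rho/u+1/n$. On the test instance, therefore,

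$$
\mathbb E\min\{\mathcal L^{2s}_{\hat\theta}/u,1\}\le\frac{2\bar\rho}u+\frac{2\log|\mathcal C_s|+3}n .
$$

A misclassified column is at $\ell_1$ distance at least 1 from its target, so $\mathrm{Err}\le2\mathcal L^{1/2}_{\hat\theta}$. Taking $(s,u)=(1/4,t/2)$ proves the first claim. Also $\mathcal L\le\mathcal L^{2s}_{\hat\theta}+2s$, so taking $(s,u)=(t/4,t/2)$ proves the second. ∎

### B.3 Proof of Theorem 3.3

Take $\theta^*$ from Theorem 3.1 with $\gamma=n^{-2}$. After padding, it belongs to $\Theta$. With probability at least $1-1/n$, its guarantee holds on all training instances. Call this event $\mathcal A$.

**Part (a).** On $\mathcal A$, the average training loss of $\hat\theta_{\rm sup}$ is at most that of $\theta^*$, and hence at most $2\sum_j|\mathcal I^{(j)}|/(nN)$. Proposition 3.2 applies with $\bar\rho=2\rho$. Take $t=8e^{1/\sigma}\rho$ for the probability bounds and $t=1$ for the expectation, and absorb the extra factors into $\rho$.

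**Part (b).** We need two lemmas about a single instance. Let $\bar\mu_a$ be the sample mean of the true cluster $a$, and let $\bar\omega_i=X_i-\bar\mu_{z_i}$. On $\mathcal E$ we have $\|\bar\mu_a-\mu_a\|\le w/\sqrt{\alpha N}=5\varepsilon^2$. The sample means are therefore at least $1-10\varepsilon^2\ge0.9$ apart. Define, on $\mathcal E$,

$$
\beta_i=\max_{a\ne z_i}\frac{|\langle\bar\omega_i,\bar\mu_a-\bar\mu_{z_i}\rangle|}{\|\bar\mu_a-\bar\mu_{z_i}\|},\qquad
\Xi=\frac1N\sum_i\beta_i^2\,\mathbb 1\{\beta_i>\tfrac12-3\varepsilon\},
$$

and set both to zero off $\mathcal E$. Let $\mathcal E_2$ be the event that $\mathcal E$ holds and $\sum_i\beta_i^2\mathbb 1\{\beta_i>1/20\}\le4w^2$.

**Lemma B.1.** We have $\mathbb E\,\Xi\le\rho$ and $\mathbb P(\mathcal E_2^c)\le2e^{-1/\sigma^2}$.

*Proof.* Fix $S$. Write $\bar\mu_a=\mu'_a+h_a$, where $h_a$ is the contribution of $\Omega_S$. Let $P'$ project onto the span of the $\mu'_a$. It has rank at most $k$ and is independent of $\Omega_S$.

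On $\mathcal E$ we have $\|h_a\|\le5\varepsilon^2$ and $\sum_a\|h_a\|^2\le w^2|S|/(\alpha N)^2$. It follows that

$$
\beta_i\le(1+\varepsilon)\|P'\omega_i\|+3\max_a|\langle\omega_i,h_a\rangle|+5\varepsilon^2,
$$

$$
\sum_{i\in S}\max_a\langle\omega_i,h_a\rangle^2\le w^2\sum_a\|h_a\|^2\le625\varepsilon^8|S| .
$$

Write $\beta_S=(\beta_i)_{i\in S}$. By (2) and (4), for all $t>0$,

$$
\mathbb P\big(\|\beta_S\|>(1+\varepsilon)t+\varepsilon\sqrt{|S|}\big)\le e^{-t^2/2\sigma^2}.
$$

Integrating this tail for singletons gives $\mathbb E\,\Xi\le Ce^{-(1/2-C\varepsilon)^2/2\sigma^2}\le\rho$.

Next take $t=w$. A union bound over all $S$ costs $2^Ne^{-w^2/2\sigma^2}\le e^{-1/\sigma^2}$. Outside that event, choose $S=\{i:\beta_i>1/20\}$. Since $\sqrt{|S|}\le20\|\beta_S\|$, we get $\|\beta_S\|\le2w$. Together with (3), this bounds $\mathbb P(\mathcal E_2^c)$. ∎

Let $\mathcal U^*=\frac1N\sum_i\|\bar\omega_i\|^2$ be the cost of the true partition.

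**Lemma B.2.** On $\mathcal E_2$, every $O$ with columns in the simplex satisfies

$$
\mathcal U(O,X)-\mathcal U^*\ge\frac{\varepsilon^2\alpha}8\mathcal L(O,z)-2\Xi .
$$

*Proof.* Let $c_1,\dots,c_k$ attain $\mathcal U(O,X)$. Let $\bar\mu_{a(b)}$ be a sample mean nearest to $c_b$, and put

$$
v_b=c_b-\bar\mu_{a(b)},\qquad x_{ib}=\|\bar\mu_{z_i}-c_b\|,\qquad\Psi=\sum_{i,b}O_{bi}x_{ib}^2 .
$$

Call $(i,b)$ *mismatched* if $a(b)\ne z_i$. Write $\sum'$ for a sum over such pairs, and let $m=\sum'O_{bi}$. We always have $\|v_b\|\le x_{ib}$. Mismatched pairs therefore have $x_{ib}\ge0.45$, so $m\le5\Psi$.

Let $\Pi$ project onto the span of the true cluster indicators in $\mathbb R^N$, and let $o_b$ be row $b$ of $O$. The matrix with columns $\bar\omega_i$ is $\Omega(I-\Pi)$. Expanding the squares gives

$$
N(\mathcal U-\mathcal U^*)=\Psi+2{\sum}'O_{bi}\langle\bar\mu_{z_i}-\bar\mu_{a(b)},\bar\omega_i\rangle-2\sum_b\langle v_b,\Omega(I-\Pi)o_b\rangle. \tag{9}
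$$

We first bound the last term. Let $N^*_a$ be the size of cluster $a$, let $N_{ab}=\sum_{i:z_i=a}O_{bi}$, and let $N_b=\sum_aN_{ab}$. Omit the rows with $N_b=0$. Since $\|o_b\|^2\le N_b$ and $\sum_{a,b}N_{ab}/N_a^*=k$,

$$
\sum_b\frac{\|(I-\Pi)o_b\|^2}{N_b}\le k-\sum_{a,b}\frac{N_{ab}^2}{N^*_aN_b}=\sum_{a,b}\frac{N_{ab}}{N^*_a}\Big(1-\frac{N_{ab}}{N_b}\Big)\le\frac{2m}{\alpha N}.
$$

In the last step, the terms with $a=a(b)$ and those with $a\ne a(b)$ each contribute at most $m/(\alpha N)$. Also $\sum_bN_b\|v_b\|^2\le\Psi$. By Cauchy–Schwarz, the last term of (9) has magnitude at most $2w\sqrt{2m\Psi/(\alpha N)}\le\varepsilon\Psi$. Thus

$$
N(\mathcal U-\mathcal U^*)\ge(1-\varepsilon)\Psi-2{\sum}'O_{bi}\big(x_{ib}+\|v_b\|\big)\beta_i. \tag{10}
$$

*Case 1: every $\bar\mu_a$ has some $c_b$ within distance $\varepsilon$.* Then $a(\cdot)$ is a bijection, and $\|v_b\|\le\varepsilon$ for all $b$. In particular $N\mathcal L\le2m\le10\Psi$.

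Mismatched pairs have $x_{ib}\ge1-2\varepsilon$ and $x_{ib}+\|v_b\|\le(1+2\varepsilon)x_{ib}$. For such a pair, the expression

$$
(1-2\varepsilon)x_{ib}^2-2(1+2\varepsilon)x_{ib}\beta_i
$$

is nonnegative when $\beta_i\le1/2-3\varepsilon$, and is always at least $-2\beta_i^2$. The right side of (10) is therefore at least $\varepsilon\Psi-2N\Xi\ge\varepsilon N\mathcal L/10-2N\Xi$.

*Case 2: some $\bar\mu_a$ has no $c_b$ within distance $\varepsilon$.* Then $\Psi\ge\varepsilon^2\alpha N$. Mismatched pairs satisfy

$$
2(x_{ib}+\|v_b\|)\beta_i\le4x_{ib}\beta_i\le\tfrac12x_{ib}^2+8\beta_i^2\mathbb 1\{\beta_i>1/20\}.
$$

On $\mathcal E_2$, the right side of (10) is at least $(\frac12-\varepsilon)\Psi-32w^2\ge\varepsilon^2\alpha N/4$. Since $\mathcal L\le2$, the claim follows. ∎

We now compare $\hat\theta_{\rm un}$ with $\theta^*$. Work on $\mathcal A$, and consider a training instance in $\mathcal E_2$. Evaluate the cost of $\theta^*$ at the centers $c_{\pi(a)}=\bar\mu_a$.

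Points outside $\mathcal I$ contribute no excess over $\mathcal U^*$. The sample means are within $3R$ of each other, so a point in $\mathcal I$ contributes at most $(9R^2+6R\beta_i)/N$. Using $\beta_i\le1+\beta_i^2\mathbb 1\{\beta_i>1\}$, we get

$$
\mathcal U(\overline{TF}_{\theta^*}(X),X)-\mathcal U^*\le21R^2\big(|\mathcal I|/N+\Xi\big). \tag{11}
$$

Off $\mathcal E_2$ we use a crude bound. We have $N\mathcal U(O,X)=\|X\|_F^2-\sum_b\|Xo_b\|^2/N_b$, and each term of the sum lies in $[0,\|X\|^2]$. Any two values of $\mathcal U(\cdot,X)$ therefore differ by at most $k\|X\|^2/N$.

Sum over the training instances and use the minimality of $\hat\theta_{\rm un}$. By Lemma B.2 and (11), on $\mathcal A$ the average training loss $\mathcal L$ of $\overline{TF}_{\hat\theta_{\rm un}}$ is at most the training average of

$$
Y=\frac C{\varepsilon^2\alpha}\Big[R^2\Big(\frac{|\mathcal I|}N+\Xi\Big)+\Big(1+\frac{k\|X\|^2}N\Big)\mathbb 1_{\mathcal E_2^c}\Big].
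$$

Theorem 3.1, Lemma B.1, (3) and Cauchy–Schwarz give

$$
\mathbb EY\le\frac{CR^2}{\varepsilon^2\alpha}\big(\rho+ke^{-1/(2\sigma^2)}\big).
$$

This is at most $R^2\rho$ after enlarging the constant in $\rho$. Apply Proposition 3.2 as in part (a), with $\bar\rho=R^2\rho$. If the resulting threshold exceeds 1, the probability bound is trivial. ∎

### B.4 Proof of Theorem 3.4

Fix labels $z$ that are as balanced as possible, and take zero noise. Let $h=\lfloor(d-1)/2\rfloor\ge d/4$. The *base* model has centers $\mu_a=\Delta a\,e_d$. For $(u,v)\in[h]^2$, model $(u,v)$ has centers

$$
\mu_a=\Delta(e_u+e_{h+v}+a\,e_d).
$$

All these models belong to $\Theta_{GM}$. Choose $m=\min\{h^2,n\}$ pairs and give each probability $1/(2n)$. Give the remaining probability to the base model.

With zero noise, (6) shows that every point is core and that $\mathcal I$ is empty. Take $\gamma=n^{-2}$. Since $(m+1)\gamma<1$, some fixed value of $\theta^*$ is exactly correct on all $m+1$ models.

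Given the training set, let $A_{uv}=1$ if model $(u,v)$ was not observed, and let $A_{uv}=0$ otherwise. Append one FC layer that adds $2\chi(X_i/\Delta)$ to the first output coordinate, where

$$
\chi(x)=\sum_{u=1}^h\Big(x_u+\sum_{v=1}^hA_{uv}x_{h+v}-1\Big)_+ .
$$

The resulting network lies in $\Theta$ for large enough $C_0$. The function $\chi$ equals $A_{uv}$ on model $(u,v)$ and vanishes on the base model. The network thus has $\mathcal L=\mathcal U=0$ on every training instance, and it minimizes both objectives.

On an unobserved model $(u,v)$, the network assigns every point to cluster 1. Its misclustering rate there is $1-\lceil N/k\rceil/N\ge1/3$. The test instance is such a model with probability

$$
\frac m{2n}\Big(1-\frac1{2n}\Big)^n\ge\frac m{4n}\ge c\min\{1,d^2/n\}.\qquad∎
$$
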